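# A Short Proof of the Consistency Bound for Regression with Multi-Expert Deferral

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with deferral, a learner either predicts a real value or passes the input to one of several experts. The main theorem of Mao, Mohri and Zhong (2024a) turns a consistency bound for a multi-class loss into an $(\mathcal H,\mathcal R)$-consistency bound for a surrogate that trains the predictor and the deferral function together. We give a short, self-contained proof. The idea is that the regret of the predictor can itself be written as a weighted classification regret, for a problem whose label is deterministic. The theorem then follows from Jensen's inequality, without the three separate estimates of the original argument. The same proof removes the linear term from the bound and replaces power functions by arbitrary non-decreasing concave functions. The two-stage and single-expert guarantees follow in a few lines.

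## 1. Introduction

A predictor with access to experts needs to be accurate only on the inputs that it keeps. It is therefore natural to train it together with the rule that decides when, and to whom, to defer. The loss of such a system is discontinuous, so training minimizes a surrogate.

Why should a small surrogate regret imply a small deferral regret? For a fixed predictor, deferral is a cost-sensitive classification problem, and reweighting the labels answers the question. When the predictor is learned too, its own regret enters both losses. Mao, Mohri and Zhong (2024a, Theorem 2) handle this with three cases, according to whether the best predictor beats the best expert and whether the learner defers. One case yields a linear bound. The other two use different reweightings and yield a power bound. Their theorem states the maximum of the two bounds.

This paper treats the regret of the predictor by the same reduction as that of the deferral function. The deferral loss charges the predictor only when the learner does not defer. In that event the learner also errs on the artificial classification problem whose label is always "expert 1". Moreover, the surrogate multiplies the regret of the predictor by at least the multi-class loss on that problem. The deferral regret is thus a weighted sum of two classification regrets, and the surrogate regret dominates the corresponding sum. The assumed classification bound applies to both terms.

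We present this argument for the single-stage scenario (Section 3), then derive the guarantees for the two-stage scenario (Section 4) and for a single expert (Section 5). Appendices A and B contain the entire proof of the main theorem. Its only outside ingredient is Jensen's inequality.

**Previous related work.** The losses studied here and the theorem that we reprove are due to Mao, Mohri and Zhong (2024a); see also Mao (2025, Chapter 5). We use the numbering of the arXiv version. Cheng et al. (2023) had earlier proved a regret bound, also by cases, for one expert, the squared loss and a label-independent cost. Montreuil et al. (2025) give a linear bound for an adversarial variant of the surrogate. The notions of $\mathcal H$-consistency bound and minimizability gap come from Awasthi et al. (2022).

We keep three ingredients of the original proof: testing the assumption on distributions concentrated at one input, normalizing complementary costs into a probability vector, and noting that the regression loss has a non-negative coefficient in the surrogate. Each is proved below where it is used. Related cost-sensitive reweightings appear in Tan and Zhang (2020) and Charusaie et al. (2022). Integrating a conditional bound with Jensen's inequality is classical (Zhang, 2004; Bartlett et al., 2006).

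Rescaled functions like our $C\,\Gamma(t/C)$ occur for score-based deferral in Mao, Mohri and Zhong (2024b) and for two-stage deferral in Montreuil et al. (2024). Separating prediction regret from deferral regret is also familiar, for instance from the two-stage analysis of Mao, Mohri and Zhong (2024a) and from the analysis of jointly trained cascades by Liu et al. (2026). The step that is new, to our knowledge, is to express the prediction regret as a second classification regret of the deferral function.

## 2. Preliminaries

**Learning scenario of regression.** Let $\mathcal X$ be an input space, $\mathcal Y\subseteq\mathbb R$ a label space, and $\mathcal H$ any set of measurable predictors $h\colon\mathcal X\to\mathcal Y$. The regression loss is a function $\mathsf L\colon\mathcal Y\times\mathcal Y\to[0,\bar l]$.

**Regression with deferral.** There are $n\ge1$ experts, and expert $j$ has cost $c_j(x,y)\in(0,\bar c_j]$. Throughout,
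$$
C=n\Big(\bar l+\sum_{j=1}^n\bar c_j\Big).
$$
Let $\mathcal R$ be a set of measurable functions $r\colon\mathcal X\times\{0,\dots,n\}\to\mathbb R$. Each makes the decision $\mathsf r(x)=\operatorname{argmax}_j r(x,j)$, with a fixed rule for ties. The set $\mathcal R$ is *regular* if $\{\mathsf r(x):r\in\mathcal R\}=\{0,\dots,n\}$ for every $x$. The deferral loss is
$$
L_{\rm def}(h,r,x,y)=\mathsf L(h(x),y)\,1_{\mathsf r(x)=0}+\sum_{j=1}^n c_j(x,y)\,1_{\mathsf r(x)=j}. \tag{1}
$$

**Learning with surrogate losses.** Let $L$ be a loss on a hypothesis set $\mathcal F$, which will be $\mathcal H$, $\mathcal R$ or $\mathcal H\times\mathcal R$. Write $\mathcal E_L(f)=\mathbb E[L(f,x,y)]$ and $\mathcal E^*_L(\mathcal F)=\inf_{f\in\mathcal F}\mathcal E_L(f)$. The *minimizability gap* and the *conditional regret* are
$$
\begin{aligned}
\mathcal M_L(\mathcal F)&=\mathcal E_L^*(\mathcal F)-\mathbb E_x\Big[\inf_{f'\in\mathcal F}\mathbb E_{y|x}[L(f',x,y)]\Big],\\
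\Delta_L(f,x)&=\mathbb E_{y|x}[L(f,x,y)]-\inf_{f'\in\mathcal F}\mathbb E_{y|x}[L(f',x,y)].
\end{aligned}
$$
As usual, these definitions presuppose that the expectations exist. Consistency bounds compare the quantities
$$
\operatorname{Reg}_L(f):=\mathcal E_L(f)-\mathcal E^*_L(\mathcal F)+\mathcal M_L(\mathcal F)=\mathbb E_x[\Delta_L(f,x)]. \tag{2}
$$

Let $\ell_{0\text{-}1}(r,x,j)=1_{\mathsf r(x)\ne j}$, and let $\ell\colon\mathcal R\times\mathcal X\times\{0,\dots,n\}\to\mathbb R_+$ be a multi-class loss. We say that $\ell$ has an *$\mathcal R$-consistency bound with function* $\Gamma\colon\mathbb R_+\to\mathbb R_+$ if
$$
\operatorname{Reg}_{\ell_{0\text{-}1}}(r)\le\Gamma\big(\operatorname{Reg}_\ell(r)\big) \tag{3}
$$
for all $r\in\mathcal R$ and all distributions on $\mathcal X\times\{0,\dots,n\}$. If a regret is infinite, $\Gamma(\infty)$ means $\sup\Gamma$.

## 3. Single-stage scenario

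The single-stage surrogate of Mao, Mohri and Zhong (2024a) is
$$
\begin{aligned}
L_\ell(h,r,x,y)={}&\Big[\sum_{j=1}^n c_j(x,y)\Big]\ell(r,x,0)+\sum_{j=1}^n\Big[\mathsf L(h(x),y)+\sum_{1\le i\le n,\ i\ne j}c_i(x,y)\Big]\ell(r,x,j)\\
&-(n-1)\,\mathsf L(h(x),y).
\end{aligned} \tag{4}
$$

We first compare the conditional regrets of (1) and (4) with classification regrets. Given $r$ and $x$, a multi-class loss $\phi$ and a probability vector $q$ on $\{0,\dots,n\}$, put
$$
\rho_\phi(q)=\sum_{j=0}^n q_j\,\phi(r,x,j)-\inf_{r'\in\mathcal R}\sum_{j=0}^n q_j\,\phi(r',x,j).
$$
Let $e=(0,1,0,\dots,0)$ be the point mass at label $1$.

**Lemma 1.** *Let $\mathcal R$ be regular and $\ell\ge\ell_{0\text{-}1}$. For every $(h,r)\in\mathcal H\times\mathcal R$ and $x\in\mathcal X$, there are a probability vector $p$ and weights $\lambda,\mu\ge0$ with $\lambda+\mu\le C$ such that*
$$
\Delta_{L_{\rm def}}(h,r,x)=\lambda\,\rho_{\ell_{0\text{-}1}}(p)+\mu\,\rho_{\ell_{0\text{-}1}}(e),
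\qquad
\Delta_{L_\ell}(h,r,x)\ge\lambda\,\rho_\ell(p)+\mu\,\rho_\ell(e).
$$

The proof, in Appendix A, is a direct computation. Both relations have the same weights and the same label distributions, so any concave bound passes from classification to deferral.

**Theorem 2.** *Let $\mathcal R$ be regular and $\ell\ge\ell_{0\text{-}1}$. Suppose that (3) holds with a non-decreasing concave $\Gamma$. Then, for every distribution and every $(h,r)\in\mathcal H\times\mathcal R$,*
$$
\operatorname{Reg}_{L_{\rm def}}(h,r)\le C\,\Gamma\!\left(\frac{\operatorname{Reg}_{L_\ell}(h,r)}{C}\right).
$$

See Appendix B for the proof. For $\Gamma(t)=\beta t^\alpha$ we have $C\,\Gamma(t/C)=C^{1-\alpha}\beta t^\alpha$, which gives the following.

**Corollary 3.** *Let $\mathcal R$ be regular and $\ell\ge\ell_{0\text{-}1}$. Suppose that (3) holds with $\Gamma(t)=\beta t^\alpha$, where $\alpha\in(0,1]$ and $\beta>0$. Then, for every distribution and every $(h,r)\in\mathcal H\times\mathcal R$,*
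$$
\mathcal E_{L_{\rm def}}(h,r)-\mathcal E^*_{L_{\rm def}}(\mathcal H,\mathcal R)+\mathcal M_{L_{\rm def}}(\mathcal H,\mathcal R)
\le\overline\Gamma\Big(\mathcal E_{L_\ell}(h,r)-\mathcal E^*_{L_\ell}(\mathcal H,\mathcal R)+\mathcal M_{L_\ell}(\mathcal H,\mathcal R)\Big)
$$
*with $\overline\Gamma(t)=C^{1-\alpha}\beta t^\alpha$, and hence also with $\overline\Gamma(t)=\max\{t,\ C^{1-\alpha}\beta t^\alpha\}$.*

The last assertion is exactly Theorem 2 of Mao, Mohri and Zhong (2024a), with the same assumptions and constants.

Removing the maximum also matters for the proof. The original argument ends by averaging a linear bound on some inputs and a power bound on the others. Their maximum is not concave when $\alpha<1$, so this step needs further justification. For example, take $\alpha=\beta=\frac12$ and $C=4$, so that the maximum is $\max\{t,\sqrt t\}$. The pairs of surrogate and deferral regrets $(\frac14,\frac12)$ and $(\frac74,\frac74)$ each satisfy the bound, but their average $(1,\frac98)$ does not. In Appendix B a single concave function serves at every input, so the issue does not arise.

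## 4. Two-stage scenario

Now let $h$ be trained first and then held fixed. The losses of $r$ are
$$
L^h_{\rm def}(r,x,y)=L_{\rm def}(h,r,x,y),\qquad L^h_\ell(r,x,y)=L_\ell(h,r,x,y)+(n-1)\,\mathsf L(h(x),y).
$$

**Theorem 4.** *Suppose that (3) holds with a non-decreasing concave $\Gamma$. Then, for every distribution and every $(h,r)\in\mathcal H\times\mathcal R$,*
$$
\begin{aligned}
\operatorname{Reg}_{L^h_{\rm def}}(r)&\le C\,\Gamma\big(\operatorname{Reg}_{L^h_\ell}(r)/C\big),\\
\operatorname{Reg}_{L_{\rm def}}(h,r)&\le\operatorname{Reg}_{\mathsf L}(h)+C\,\Gamma\big(\operatorname{Reg}_{L^h_\ell}(r)/C\big).
\end{aligned}
$$

The proof is in Appendix C. It is the usual reweighting argument and does not need regularity. Taking $\Gamma(t)=\beta t^\alpha$ gives Theorems 5 and 7 of Mao, Mohri and Zhong (2024a).

## 5. Special case of a single expert

For $n=1$, let $\mathcal R$ consist of functions $r\colon\mathcal X\to\mathbb R$, with decision $\mathsf r(x)=1_{r(x)\le0}$. Given a margin-based loss $\Phi(u)\ge1_{u\le0}$, set $\ell(r,x,0)=\Phi(r(x))$ and $\ell(r,x,1)=\Phi(-r(x))$. Then $\ell\ge\ell_{0\text{-}1}$, and both surrogates equal
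$$
c_1(x,y)\,\Phi(r(x))+\mathsf L(h(x),y)\,\Phi(-r(x)).
$$
Condition (3) becomes the binary consistency bound for $\Phi$, with the labels $0,1$ renamed $+1,-1$. Our proofs use $r$ only through $\mathsf r(x)$ and the values $\ell(r,x,j)$. Theorems 2 and 4 therefore apply with $C=\bar l+\bar c_1$. This recovers Theorems 9 and 11 of Mao, Mohri and Zhong (2024a), the former without its linear term.

## Appendix A. Proof of Lemma 1

Fix $x$ and put
$$
v_0=\inf_{h'\in\mathcal H}\mathbb E_{y|x}[\mathsf L(h'(x),y)],\qquad
v_j=\mathbb E_{y|x}[c_j(x,y)]\quad(1\le j\le n),\qquad
s=\sum_{j=0}^n v_j>0.
$$
Let $\varepsilon(h)=\mathbb E_{y|x}[\mathsf L(h(x),y)]-v_0$, so that $\inf_{\mathcal H}\varepsilon=0$. Take
$$
p_j=\frac{s-v_j}{ns},\qquad\lambda=ns,\qquad\mu=\varepsilon(h)\,1_{\mathsf r(x)=0}.
$$
Then $p$ is a probability vector, and $\lambda+\mu\le n(s+\varepsilon(h))\le C$. Taking conditional expectations in (1) and (4) gives, for every pair $(h,r)$,
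$$
\mathbb E_{y|x}[L_{\rm def}(h,r,x,y)]=\lambda\sum_{j=0}^n p_j\,\ell_{0\text{-}1}(r,x,j)+\varepsilon(h)\,1_{\mathsf r(x)=0}-(n-1)s, \tag{5}
$$
$$
\mathbb E_{y|x}[L_\ell(h,r,x,y)]=\lambda\sum_{j=0}^n p_j\,\ell(r,x,j)+\varepsilon(h)\,\kappa(r)-(n-1)v_0, \tag{6}
$$
where $\kappa(r)=\sum_{j=1}^n\ell(r,x,j)-(n-1)$. In (5) we used $v_k=\lambda(1-p_k)-(n-1)s$ with $k=\mathsf r(x)$.

Since $\ell(r,x,j)\ge1$ for all $j\ne\mathsf r(x)$, we have $\kappa(r)\ge0$ for every $r$. The infimum over $h$ therefore deletes the middle terms of (5) and (6). Taking next the infimum over $r$ and subtracting, we get
$$
\Delta_{L_{\rm def}}(h,r,x)=\lambda\,\rho_{\ell_{0\text{-}1}}(p)+\mu,
\qquad
\Delta_{L_\ell}(h,r,x)=\lambda\,\rho_\ell(p)+\varepsilon(h)\,\kappa(r)\ge\lambda\,\rho_\ell(p)+\mu\,\kappa(r).
$$
If $\mu\ne0$, then $\mathsf r(x)=0$. By regularity some member of $\mathcal R$ chooses label $1$ at $x$, so $\rho_{\ell_{0\text{-}1}}(e)=1$. Also $\ell(r,x,j)\ge1$ for $j=2,\dots,n$, so $\kappa(r)\ge\ell(r,x,1)\ge\rho_\ell(e)$. Substituting these two facts proves the lemma. ∎

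## Appendix B. Proof of Theorem 2

Fix $h$, $r$ and $x$. Apply (3) to the distribution whose input is always $x$ and whose label has law $q$. By (2), this gives $\rho_{\ell_{0\text{-}1}}(q)\le\Gamma(\rho_\ell(q))$ for every probability vector $q$. Since $\Gamma$ is non-negative, concave and non-decreasing, Lemma 1 yields
$$
\begin{aligned}
\frac{\Delta_{L_{\rm def}}(h,r,x)}{C}
&\le\frac\lambda C\,\Gamma(\rho_\ell(p))+\frac\mu C\,\Gamma(\rho_\ell(e))+\Big(1-\frac{\lambda+\mu}{C}\Big)\Gamma(0)\\
&\le\Gamma\Big(\frac{\lambda\,\rho_\ell(p)+\mu\,\rho_\ell(e)}{C}\Big)
\le\Gamma\Big(\frac{\Delta_{L_\ell}(h,r,x)}{C}\Big).
\end{aligned}
$$
Take the expectation over $x$, and apply Jensen's inequality and (2). ∎

## Appendix C. Proof of Theorem 4

Identities (5) and (6) use neither regularity nor $\ell\ge\ell_{0\text{-}1}$. Apply them with $\{h\}$ in place of $\mathcal H$, so that $\varepsilon(h)=0$. Terms that do not depend on $r$ cancel in a regret, which leaves
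$$
\Delta_{L^h_{\rm def}}(r,x)=\lambda\,\rho_{\ell_{0\text{-}1}}(p),\qquad\Delta_{L^h_\ell}(r,x)=\lambda\,\rho_\ell(p),\qquad\lambda\le C.
$$
The argument of Appendix B with $\mu=0$ gives the first bound.

Now apply (5) with the original set $\mathcal H$. It shows that the infimum of the conditional deferral error over $\{h\}\times\mathcal R$ exceeds the infimum over $\mathcal H\times\mathcal R$ by at most $\varepsilon(h)$. Hence
$$
\Delta_{L_{\rm def}}(h,r,x)\le\varepsilon(h)+\Delta_{L^h_{\rm def}}(r,x).
$$
The expectation of $\varepsilon(h)$ over $x$ is $\operatorname{Reg}_{\mathsf L}(h)$, so the second bound follows from the first. ∎
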